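# Learning Polyhedral Conformal Sets for Robust Optimization at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty set for robust optimization should cover the outcome and keep the worst-case loss small. Chen, Zhou and Zhu (2026) learn such a set from a polyhedral family of VC dimension $V$. Under a density condition, they bound its suboptimality gap by $O(\sqrt{V\log n/n})$, where $n$ is the sample size. We show that, in any fixed outcome dimension $d$ and for sets in a bounded window, the factor $\sqrt V$ is avoidable. Our procedure recalibrates a price for miscoverage and draws its set at random from a list of polyhedra. It has finite-sample coverage and needs no density condition. Its gap is $O(n^{-1/2})$ for $d=2$, however many facets are allowed. For $d\ge4$ it is $O(\min\{\sqrt{V^{(d-3)/(d-1)}/n},\,n^{-2/(d+1)}\})$. Lower bounds over all valid procedures match these rates, including the dependence on the miscoverage level, and for $d=3$ they match up to a logarithm. We also find the best rate for a single, nonrandomized set. It is $\min\{\sqrt{V/n},\,n^{-2/(d+3)}\}$, and the original algorithm attains it.

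## 1 Introduction

Robust optimization (RO) chooses a decision against the worst outcome in an uncertainty set (Ben-Tal et al., 2009). Conformal prediction supplies sets with a prescribed coverage probability (Johnstone and Cox, 2021). Sets with equal coverage can lead to very different worst-case losses, so it is useful to learn the shape of the set from data.

Chen, Zhou and Zhu (2026), henceforth CZZ, learn a polyhedron with $K$ facets from $n$ observations and recalibrate its radius on $m$ further observations. Their Theorem 2 bounds the gap to the best set in the family by a term of order
$$
\sqrt{V\log n/n}+\sqrt{1/m}.
$$
It assumes a lower bound on the density of every score near its quantile. For the full polyhedral family, $V$ grows at least linearly in $K$. The bound therefore charges for each facet and is vacuous when the number of facets is unrestricted.

In this paper, we determine how the gap depends on $V$ and $n$. The table gives the rates for fixed $d$, a fixed coverage level and $m\asymp n$.

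| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Bound of CZZ | $\sqrt{V\log n/n}$ | $\sqrt{V\log n/n}$ | $\sqrt{V\log n/n}$ |
| One set (Proposition 2, Theorem 4) | $\sqrt{V/n}\wedge n^{-2/5}$ | $\sqrt{V/n}\wedge n^{-1/3}$ | $\sqrt{V/n}\wedge n^{-2/(d+3)}$ |
| Randomized set (Theorems 2, 3) | $n^{-1/2}$ | $\log(e(V\wedge n))/\sqrt n$ | $\sqrt{V^{(d-3)/(d-1)}/n}\wedge n^{-2/(d+1)}$ |

The last two rows are sharp, apart from the logarithm at $d=3$.

Two observations drive the last row. First, a set that nearly minimizes loss plus a price times miscoverage has little probability just outside it, since a slight enlargement would otherwise be an improvement. This gives the variance control usually obtained from assumptions on the density. Second, once a convex set is known to accuracy $t$, its values at $O(t^{-(d-1)/2})$ test points determine it to accuracy $t/2$. The VC dimension is therefore irrelevant at coarse scales.

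**Related work.** The logarithm in the CZZ bound can be removed by standard chaining. Bai et al. (2022) and Bao et al. (2025) obtain $\sqrt{V/n}$ terms for related conformal learning problems, and these are the best general bounds we know of. Our improvement over them is polynomial in $V$. The exponent $2/(d+1)$ is known for uniform deviations over convex sets under regular distributions (Kur et al., 2019; Han, 2021). Here the distribution may be discrete, and such uniform convergence can fail altogether. Appendix A credits the remaining ingredients.

## 2 Problem Setup and Preliminaries

Let $X$ be a context and $Y\in\mathbb R^d$ an outcome, with $d\ge2$. A fixed predictor $\hat f$ gives the residual $\epsilon=Y-\hat f(X)$, whose law is $P$. A decision $z\in\mathcal Z$ incurs the loss $g(z,Y)$. For a set $A$ of residuals, write
$$
\ell_x(A)=\inf_{z\in\mathcal Z}\ \sup_{e\in A}\ g(z,\hat f(x)+e),\qquad 
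\ell(A)=\mathbb E\,\ell_X(A),\qquad v(A)=P(\epsilon\notin A).
$$
The robust loss $\ell_x$ is nondecreasing under inclusion. CZZ state their theorem at a fixed context $x_0$. All our results cover that case, by replacing every $\ell_x$ with $\ell_{x_0}$.

Let $\{s_\theta:\theta\in\Theta\}$ be convex, 1-Lipschitz scores on $\mathbb R^d$. The main example is the polyhedral score
$$
s_\theta(e)=\max_{k\le K}\,(w_k^\top e+b_k),\qquad \|w_k\|\le1 .
$$
Fix a compact convex *window* $\Omega$ of diameter at most $D$. A *candidate* is a pair $a=(\theta,r)$ with $r\ge r_0(\theta)$, and its set is
$$
A_a=\{e\in\Omega:s_\theta(e)\le r\}.
$$
The minimal radii $r_0(\theta)$ are chosen so that these sets are nonempty. For $t\ge0$, write $a+t=(\theta,r+t)$. Then $A_{a+D}=\Omega$ for every $a$.

For a miscoverage level $\alpha\in(0,1)$, the oracle value is
$$
\ell^\star=\inf\{\ell(A_a):v(A_a)\le\alpha\}.
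$$

We have learning data $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ and recalibration data $\mathcal D_m$, whose residuals are $\epsilon'_1,\dots,\epsilon'_m$. Write $P_n$ and $\hat\ell$ for the empirical versions of $P$ and $\ell$ on $\mathcal D_n$.

**Assumption 1 (Exchangeability).** The points of $\mathcal D_n$, the points of $\mathcal D_m$ and the test point are jointly exchangeable.

We assume throughout that the suprema and selections we use are measurable. The constants $c,C>0$ depend only on $d$ and may change between occurrences.

### 2.1 Preliminaries: Recalibrating the Radius

Let $R_n(\theta)$ be the least $r\ge r_0(\theta)$ for which $A_{(\theta,r)}$ contains at least $\lceil(n+1)(1-\alpha)\rceil$ learning residuals. If there is no such $r$, the set is taken to be $\mathbb R^d$. Define $R_m(\theta)$ likewise from $\mathcal D_m$, and let $R^\star(\theta)$ be the least $r\ge r_0(\theta)$ with $v(A_{(\theta,r)})\le\alpha$.

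The CZZ algorithm chooses $\hat\theta$ to minimize $\hat\ell(A_{(\theta,R_n(\theta))})$ and returns $A_{(\hat\theta,R_m(\hat\theta))}$. Their density condition is used in the following form.

**(Q)** For all $\theta$ and $0<h\le h_0$, we have $v(A_{(\theta,R^\star(\theta)+h)})\le\alpha-\kappa h$. Also $v(A_{(\theta,R^\star(\theta)-h)})\ge\alpha+\kappa h$ whenever $R^\star(\theta)-h\ge r_0(\theta)$.

Our main theorem does not assume (Q).

## 3 Price-Based Conformal Calibration

### 3.1 Proposed Algorithm

The algorithm uses an upper bound $V\in\{1,2,\dots,\infty\}$ on the VC dimension and a Lipschitz constant $L$, both specified in Assumption 2. For $y\ge1$, put $W=\min\{V,y^{(d-1)/(d+1)}\}$ and
$$
\psi(V,y)=\frac1{\sqrt y}\times
\begin{cases}
1,& d=2,\\
\log(eW),& d=3,\\
W^{(d-3)/(2(d-1))},& d\ge4 .
\end{cases}
$$
Assume $\alpha n\ge1$ and $\alpha m\ge3$, and set
$$
\Lambda=\frac{32LD}{\alpha},\qquad \tau=D\,\psi(V,\alpha n),\qquad 
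\eta=\frac{\Lambda}{\sqrt{\alpha m}},\qquad \alpha'=\alpha-\frac{\sqrt{\alpha m}+1}{m}.
$$

**Step 1: Learning a set for each price.** For $\lambda\in[0,\Lambda]$, let $\hat a_\lambda$ minimize
$$
\hat\ell(A_a)+\lambda P_n(\epsilon\notin A_a) \tag{1}
$$
over all candidates. Enlarge the solution by setting $\hat A_\lambda=A_{\hat a_\lambda+\tau}$. For $\lambda>\Lambda$, let $\hat A_\lambda$ be a fallback set. This is $\mathbb R^d$ in general, and $\Omega$ if the residual is known to lie in $\Omega$ almost surely.

**Step 2: Recalibrating the price.** Start from $\lambda_1=0$. For $j=1,\dots,m$, put
$$
\xi_j=\mathbf 1\{\epsilon'_j\notin\hat A_{\lambda_j}\},\qquad 
\lambda_{j+1}=\max\{0,\ \lambda_j+\eta(\xi_j-\alpha')\}. \tag{2}
$$
At each test context $x$, draw a fresh index $I$ uniformly from $\{1,\dots,m\}$. Solve the robust problem over $\mathcal C(x)=\hat f(x)+\hat A_{\lambda_I}$.

Given the data, the gap and the miscoverage at a test point are
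$$
\bar\Delta=\frac1m\sum_{j=1}^m\ell(\hat A_{\lambda_j})-\ell^\star,\qquad 
\bar v=\frac1m\sum_{j=1}^m v(\hat A_{\lambda_j}).
$$

### 3.2 Computational Methods

Problem (1) is the learning problem of CZZ with the coverage constraint moved into the objective. It has to be solved only at the at most $m$ prices visited by (2). Each deployed decision solves one robust problem over one set. We do not claim that (1) can be solved in polynomial time.

## 4 Theoretical Analysis

We establish validity, then bound the gap, and finally give lower bounds. The proofs are in Appendix B.

### 4.1 Statistical Validity of the Recalibrated Set

The sets $\hat A_\lambda$ need not be nested, so the usual rank argument does not apply. Validity follows instead from a deterministic bound on the number of misses in (2).

**Theorem 1 (Validity).** Under Assumption 1, the test point satisfies $\mathbb P\{Y\in\mathcal C(X)\}\ge1-\alpha$, however inaccurately (1) is solved.

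### 4.2 Suboptimality Gap of the Prescribed Decision

**Assumption 2 (Regularity Conditions).** The data are i.i.d., and:

- (a) The family $\{A_a\}$ has VC dimension at most $V$, where $V=\infty$ is allowed.
- (b) The window satisfies $v(\Omega)\le\alpha/2$.
- (c) $\ell_X(\Omega)$ is integrable, and $\ell_x(A_{a+t})\le\ell_x(A_a)+Lt$ for all $x$, $a$ and $t\ge0$.
- (d) The learning problem is solved to tolerance $\epsilon_{\rm opt}\le LD/4$.

Conditions (a), (c) and (d) correspond to those of CZZ. Condition (b) replaces their density condition. It permits atoms and unbounded residuals.

**Remark 1.** Suppose each $g(z,\cdot)$ is $L_g$-Lipschitz and each $\theta$ has a point $e_0\in\Omega$ with $s_\theta(e_0)\le r_0(\theta)-\sigma$, where $\sigma>0$. Then the inequality in (c) holds with $L=L_gD/\sigma$. Indeed, by convexity, moving $e\in A_{a+t}$ a fraction $t/(t+\sigma)$ of the way to $e_0$ puts it in $A_a$. For distance scores $s_\theta=\operatorname{dist}(\cdot,\theta)$, indexed by nonempty closed convex sets $\theta\subseteq\Omega$ with $r_0=0$, it holds with $L=L_g$.

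**Theorem 2 (Finite-Sample Suboptimality Gap).** Suppose Assumption 2 holds. Let $\delta\in(0,1)$ and $u=\log(4/\delta)$, and suppose $\alpha\min\{n,m\}\ge Cu^2$. With probability at least $1-\delta$,
$$
\bar\Delta\le C\,LD\left(\psi(V,\alpha n)+\sqrt{\frac{u}{\alpha n}}+\sqrt{\frac{u}{\alpha m}}\right)+2\epsilon_{\rm opt}
\qquad\text{and}\qquad 
\bar v\le\alpha+3\sqrt{\frac{\alpha u}{m}} .
$$
If $P(\Omega)=1$ and the fallback is $\Omega$, then for all $\alpha n\ge1$ and $\alpha m\ge3$,
$$
\mathbb E\bar\Delta\le C\,LD\big(\psi(V,\alpha n)+(\alpha m)^{-1/2}\big)+2\epsilon_{\rm opt}.
$$

Polyhedra with $K\ge2$ facets have $V\le CK\log K$ (Blumer et al., 1989). For them, the dependence on $K$ disappears when $d=2$. It is $\log K$ when $d=3$, and $(K\log K)^{1/6}$ when $d=4$. Taking $V=\infty$ and the distance scores of Remark 1, the procedure competes with every closed convex subset of the window, for any Lipschitz loss.

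The proof has two main steps. The first is geometric. Put $\beta=(d-1)/2$ and $j_V=\beta^{-1}\log_2V$.

**Lemma 1 (Entropy of a VC Family of Convex Sets).** Under Assumption 2(a), there are successively refining finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of the candidates with the following properties. Let $U_j(a)$ be the closed convex hull of the union of the sets in the cell of $\mathcal P_j$ containing $a$. Then $|\mathcal P_0|=1$, $U_0(a)=\Omega$,
$$
A_a\subseteq U_j(a)\subseteq A_{a+2^{-j}D},
$$
and
$$
H_j:=\log|\mathcal P_j|\le C\min\big\{2^{j\beta},\ V(1+(j-j_V)_+)^2\big\}.
$$
The second entry of the minimum is omitted if $V=\infty$.

The second step shows that Step 1 is nearly optimal at all prices simultaneously.

**Proposition 1 (Oracle Inequality at Every Price).** Suppose Assumption 2 holds, $u\ge1$ and $\alpha n\ge Cu^2$. With probability at least $1-e^{-u}$, every $\lambda\in[0,\Lambda]$ satisfies
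$$
\ell(\hat A_\lambda)+\lambda v(\hat A_\lambda)\le\inf_a\{\ell(A_a)+\lambda v(A_a)\}+C\,LD\Big(\psi(V,\alpha n)+\sqrt{\tfrac{u}{\alpha n}}\Big)+2\epsilon_{\rm opt}.
$$

Lemma 1 also improves the guarantee for the CZZ algorithm itself. Put
$$
\chi(V,y)=\min\{\sqrt{V/y},\ y^{-2/(d+3)}\}.
$$

**Proposition 2 (Gap Under Radius Recalibration).** Suppose Assumption 2 and (Q) hold. With $u=\log(4/\delta)$, let
$$
\varrho=(D+1/\kappa)\big(\chi(V,n)+\sqrt{u/n}+\sqrt{u/m}\big).
$$
If $C\varrho\le h_0$, then with probability at least $1-\delta$ the algorithm of Section 2.1 satisfies
$$
\ell(A_{(\hat\theta,R_m(\hat\theta))})-\ell^\star\le CL\varrho+\epsilon_{\rm opt}.
$$

### 4.3 Optimality of the Rates

A *rule* maps $N$ i.i.d. observations and independent randomness to a nonempty measurable set $\hat A\subseteq\mathbb R^d$. This set need not be convex or belong to the family.

A *regular problem* consists of a window, a polyhedral family, a loss, and a finite collection of distributions supported in the window. Each distribution must satisfy Assumption 2(a)–(c) with $D=2$ and $L=4$, and (Q) with $\kappa=2\alpha$ and $h_0=1/8$. Thus the lower bounds hold even under the density condition. Other values of $L$ and $D$ follow by scaling.

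In both theorems, $5\le V\le\infty$, $\alpha\le1/4$ and $\alpha N\ge1$.

**Theorem 3 (Minimax Lower Bound).** There is a regular problem with the following property. Every rule with $\mathbb E\,v(\hat A)\le\alpha$ under all of its distributions satisfies, under one of them,
$$
\mathbb E\,\ell(\hat A)-\ell^\star\ge
\begin{cases}
c\,\psi(V,\alpha N),& d\ne3,\\
c\,(\alpha N)^{-1/2},& d=3.
\end{cases}
$$

An even split of the data in Theorem 2 attains this bound for $d\neq3$, once $\alpha N\ge9$ and $\epsilon_{\rm opt}$ is negligible. So, for residuals supported in the window, the minimax expected gap over valid rules has order $LD\,\psi(V,\alpha N)$.

Theorem 2 controls the loss and the coverage after averaging over the index $I$. The next result shows that no single set can have both guarantees.

**Theorem 4 (Lower Bound for a Single Set).** There is a regular problem in which every nonempty set has loss at least $\ell^\star$, and every rule satisfies, under one of the distributions,
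$$
\mathbb E\Big[\ell(\hat A)-\ell^\star+\frac{(v(\hat A)-\alpha)_+}{\alpha}\Big]\ge c\,\chi(V,\alpha N).
$$

**Remark 2.** After split conformal recalibration on $m$ points, $v(\hat A)$ is stochastically dominated by a beta variable with mean at most $\alpha$ and variance at most $\alpha/m$. Hence $\mathbb E(v(\hat A)-\alpha)_+\le\sqrt{\alpha/m}$. Whatever learner precedes the recalibration, its worst-case expected gap is therefore at least $c\chi(V,\alpha N)-(\alpha m)^{-1/2}$. For fixed $\alpha$, $m\asymp n$ and large $V$, this matches Proposition 2 and exceeds the rate of Theorem 2 by a polynomial factor.

## 5 Conclusion and Discussion

In fixed dimension, additional facets cost much less than the VC bound suggests. Recalibrating a price attains the minimax gap without a density condition, and randomization is needed to reach that rate.

The results have some limits. They require a bounded window, and the constants depend on $d$ and may be large. Theorem 2 has the scale factor $D/\sqrt\alpha$ where CZZ have $1/\kappa$, so their bound can be numerically smaller for small $V$ or large $d$. For $d=3$, we have not determined the correct power of the logarithm. We report no experiments, and attaining these rates in polynomial time remains open.

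## Appendix A. Extended Related Work

Learning the shape of an uncertainty set and then calibrating its size appears in Hong et al. (2017). Wang et al. (2023) train the set on the downstream objective. Bao et al. (2025) bound the realized decision loss, a different criterion from ours, through Rademacher complexities under a density condition. Wu et al. (2026) give an oracle inequality for the tuning stage over a finite class.

Objective (1) is an excess-mass criterion (Hartigan, 1987; Polonik, 1995) with robust loss in place of volume. Scott and Nowak (2006) analyze the constrained volume problem over VC classes. Our chaining through outer approximations follows the bracketing arguments of Kur et al. (2019) and Han (2021). They control the mass of a bracket by assumptions on the distribution. We control it by the optimality inequality (7) below.

Update (2) is the adaptive conformal update of Gibbs and Candès (2021), applied to a Lagrange multiplier. Drawing a random iterate is the standard online-to-batch conversion, and Srinivas (2025) uses a conversion from online to batch conformal prediction. Mixing Lagrangian minimizers is common in constrained learning (Agarwal et al., 2018). Liu (2026) works with the convexified size–coverage frontier in the online setting.

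The bound $H_j\le C2^{j\beta}$ is essentially Bronshtein's (1976). Lemma 2 below is a form of the known bound on covers by Macbeath regions (Arya et al., 2017; Abdelkader and Mount, 2026), and we include a proof for completeness. Lemma 1 combines it with the Sauer–Shelah lemma at each scale.

## Appendix B. Proofs in Section 4

In B.2–B.5 we rescale residuals, scores and losses so that $L=D=1$, and we write $t_j=2^{-j}$. Since $A_{a+1}=\Omega$, condition (c) gives
$$
\ell_x(\Omega)-1\le\ell_x(A_a)\le\ell_x(\Omega). \tag{3}
$$

### B.1 Proof for Theorem 1

We have $\alpha'\ge0$, and $\xi_j=0$ almost surely whenever $\lambda_j>\Lambda$. By induction, $\lambda_j\le\Lambda+\eta$ for all $j$. Summing $\lambda_{j+1}-\lambda_j\ge\eta(\xi_j-\alpha')$ gives
$$
\sum_{j=1}^m\xi_j\le m\alpha'+\Lambda/\eta+1=\alpha m. \tag{4}
$$
The set $\hat A_{\lambda_j}$ depends only on $\mathcal D_n$ and the first $j-1$ recalibration points. Exchanging the $j$th recalibration point with the test point shows that $\hat A_{\lambda_j}$ misses the test residual with probability $\mathbb E\xi_j$. Average over $j$ and apply (4). ∎

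### B.2 Proof for Lemma 1

Let $B$ be the closed unit ball.

**Lemma 2 (Test Points).** Let $U\subset\mathbb R^d$ be nonempty, compact and convex, with diameter at most 1. Let $0<t\le1$ and $Q=U+tB$. There is a set $T\subseteq U$ with $|T|\le Ct^{-\beta}$ such that every $e\in U$ has some $p\in T$ with $e\pm8(p-e)\in Q$.

*Proof.* The body $Q$ has a $\nu$-self-concordant barrier $\phi$ with $\nu\le C$ (Nesterov and Nemirovskii, 1994, Theorem 2.5.1). Its Hessian is positive definite. Put $\|h\|_x^2=h^\top\nabla^2\phi(x)h$ for $x\in\operatorname{int}Q$. We use two standard properties (Nesterov, 2004, Sections 4.1–4.2).

1. If $\rho=\|y-x\|_x<1$, then $y\in\operatorname{int}Q$ and $(1-\rho)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-\rho)$ for all $h$.
2. $\nabla\phi(x)^\top(y-x)\le\nu$ for all $y\in Q$.

Let $E(x)=\{y:\|y-x\|_x\le1/20\}$, and let $\mu(dy)=\sqrt{\det\nabla^2\phi(y)}\,dy$. Property 1 gives $\mu(E(x))\ge c$.

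For $p\in U$, each point of $E(p)$ has the form $\frac{19}{20}p+\frac1{20}y$ with $y\in Q$. Since $p+tB\subseteq Q$, that point is at distance at least $t/2$ from $\partial Q$.

Consider the shell $S_h=\{y\in Q:h\le\operatorname{dist}(y,\partial Q)<2h\}$. It has volume at most $Ch$, because $Q$ is convex with diameter at most 3. Property 2 gives $\|\nabla\phi\|\le\nu/h$ on $S_h$. Since $\nabla\phi$ is injective,
$$
\int_{S_h}\det\nabla^2\phi=\operatorname{vol}(\nabla\phi(S_h))\le Ch^{-d}.
$$
By Cauchy–Schwarz, $\mu(S_h)\le Ch^{-\beta}$. Sum over $h=2^{i-1}t$ for $i\ge0$. It follows that every family of disjoint ellipsoids $E(p)$ with $p\in U$ has at most $Ct^{-\beta}$ members.

Let $T$ be the set of centers of a maximal such family. For $e\in U$, the ellipsoid $E(e)$ meets some $E(p)$ with $p\in T$. Applying property 1 twice, at a point of the intersection, gives
$$
\|p-e\|_e\le\tfrac1{20}+\tfrac1{20}\big(\tfrac{20}{19}\big)^2<\tfrac18 .
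$$
Hence $e\pm8(p-e)\in Q$. ∎

*Proof of Lemma 1.* The trivial partition works at level 0. Take a cell at level $j$ with hull $U$, and let $t=t_j$. For $a=(\theta,r)$, write $\sigma_a=s_\theta-r$. For every $a$ in the cell, $\sigma_a\le t$ on $U$, and therefore $\sigma_a\le2t$ on $Q=U+tB$.

Take $T$ from Lemma 2, and split the cell according to the trace $A_{a+t/4}\cap T$. Suppose $a$ and $a'$ have the same trace, and let $e\in A_a$. Choose $p\in T$ with $y_\pm=e\pm8(p-e)\in Q$.

Since $p=\frac78e+\frac18y_+$, convexity gives $\sigma_a(p)\le t/4$. The traces agree, so $\sigma_{a'}(p)\le t/4$. Since $e=\frac89p+\frac19y_-$,
$$
\sigma_{a'}(e)\le\tfrac89\cdot\tfrac t4+\tfrac19\cdot2t<\tfrac t2 .
$$
Thus $A_a\subseteq A_{a'+t/2}$. The latter set is closed and convex, so it contains the hull of the new cell. This proves the inclusions at level $j+1$.

The number of traces is at most $2^{|T|}$. By the Sauer–Shelah lemma it is also at most $(e|T|/V)^V$ when $|T|\ge V$. As $|T|\le C2^{j\beta}$,
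$$
H_{j+1}-H_j\le C\min\{2^{j\beta},\,V(1+(j-j_V)_+)\}.
$$
Summing over the levels gives the bound on $H_j$. ∎

### B.3 Proof for Proposition 1

Write $\bar n=\alpha n$ and $\psi=\psi(V,\bar n)$, so that $\tau=\psi<1$. Choose $J\ge1$ with $t_J\le\psi<2t_J$, and put
$$
x_j=H_j+j+u+2,\qquad S_1=\sum_{j=1}^J\sqrt{x_j},\qquad S_2=\sum_{j=1}^J\sqrt{t_jx_j}.
$$

**An event that does not depend on the price.** The ring $R_j(a)=U_{j-1}(a)\setminus U_j(a)$ depends only on the level-$j$ cell of $a$. For each such cell, Bernstein's inequality gives
$$
|(P_n-P)(R_j(a))|\le\sqrt{2P(R_j(a))x_j/n}+x_j/n \tag{5}
$$
with probability at least $1-2e^{-x_j}$.

Fix a representative of each cell, choosing one with set $\Omega$ at level 0. By Lemma 1, monotonicity and (c), two candidates in a level-$j$ cell have losses within $t_j$ of each other at every context. Apply Hoeffding's inequality to the loss difference between the representative of each cell and that of its parent. Except with probability $2e^{-x_j}$, its empirical mean deviates by at most $t_{j-1}\sqrt{2x_j/n}$.

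A union bound over all cells and all $1\le j\le J$ leaves an event of probability at least $1-e^{-u}$. On this event, (5) holds for all $a$ and $j$. Telescoping also gives, for all $a$,
$$
\big|(\hat\ell-\ell)(A_a)-(\hat\ell-\ell)(\Omega)\big|\le2t_J+C\sum_{j=1}^Jt_j\sqrt{x_j/n}. \tag{6}
$$
We work on this event and fix any $\lambda\in[0,\Lambda]$.

**Optimality bounds the mass of the rings.** Define
$$
F(a)=\ell(A_a)-\ell(\Omega)+\lambda P(\Omega\setminus A_a),\qquad 
G(a)=\ell(A_a)-\ell(\Omega)+\lambda P(\Omega\setminus U_J(a)).
$$
Let $\hat F$ and $\hat G$ be their empirical versions. Up to terms independent of $a$, $\hat F$ is objective (1) and $F$ is its population version. Lemma 1 and (c) give
$$
G(a)\le F(a),\qquad F(a+t)\le G(a)+t\quad\text{for }t\ge t_J,
$$
and the same inequalities hold with hats.

Let $F^\star=\inf_aF(a)$ and $\mathcal E(a)=(G(a)-F^\star)_+$. For $1\le j\le J$, the set $A_{a+t_{j-1}}$ contains the disjoint sets $U_J(a)$ and $R_j(a)$. Hence
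$$
F^\star\le F(a+t_{j-1})\le G(a)+t_{j-1}-\lambda P(R_j(a)).
$$
It follows that
$$
\lambda P(R_j(a))\le\mathcal E(a)+t_{j-1}. \tag{7}
$$

The rings $R_1(a),\dots,R_J(a)$ partition $\Omega\setminus U_J(a)$. By (5) and (7),
$$
\begin{aligned}
\lambda|(P_n-P)(\Omega\setminus U_J(a))|
&\le S_1\sqrt{2\Lambda\mathcal E(a)/n}+2S_2\sqrt{\Lambda/n}+\Lambda S_1^2/n\\
&\le\tfrac12\mathcal E(a)+2S_2\sqrt{\Lambda/n}+2\Lambda S_1^2/n .
\end{aligned}
$$
Add (6) and use $\Lambda/n=32/\bar n$. For every $a$,
$$
|\hat G(a)-G(a)|\le\tfrac12\mathcal E(a)+\zeta,\qquad 
\zeta=C\big(t_J+S_2/\sqrt{\bar n}+S_1^2/\bar n\big). \tag{8}
$$

**Comparison with the oracle.** For $\hat a=\hat a_\lambda$ and any candidate $a$,
$$
\hat G(\hat a)\le\hat F(\hat a)\le\hat F(a+t_J)+\epsilon_{\rm opt}\le\hat G(a)+t_J+\epsilon_{\rm opt}.
$$
Apply (8) at both ends and let $F(a)\to F^\star$. Since $G(a)\le F(a)$, we obtain
$$
G(\hat a)-F^\star\le\tfrac12\mathcal E(\hat a)+2\zeta+t_J+\epsilon_{\rm opt}.
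$$
Therefore $\mathcal E(\hat a)\le4\zeta+2t_J+2\epsilon_{\rm opt}$. As $\tau\ge t_J$,
$$
F(\hat a+\tau)-F^\star\le4\zeta+3\psi+2\epsilon_{\rm opt}.
$$

**Evaluating the sums.** It remains to prove $\zeta\le C(\psi+\sqrt{u/\bar n})$. The terms $j+u+2$ in $x_j$ contribute at most
$$
C\sqrt{u/\bar n}+CJ^2(J+u)/\bar n .
$$
This is at most $C\sqrt{u/\bar n}$, because $J\le C\log\bar n$ and $1\le u\le\sqrt{\bar n}$. It thus suffices to show
$$
T_2:=\sum_{j=1}^J\sqrt{t_jH_j}\le C\psi\sqrt{\bar n},\qquad 
T_1:=\Big(\sum_{j=1}^J\sqrt{H_j}\Big)^2\le C\psi\bar n .
$$

For $d\le3$, we have $\beta\le1$, so $T_1\le C2^J\le C\sqrt{\bar n}\le C\psi\bar n$. For $d=2$, the series $T_2$ is bounded by a constant. For $d=3$, Lemma 1 gives $T_2\le C\min\{J,1+j_V\}\le C\log(eW)$.

Let $d\ge4$ and $j_*=\beta^{-1}\log_2W$. For $j\le J$,
$$
H_j\le C\min\{2^{j\beta},\,W(1+(j-j_*)_+)^2\}.
$$
If $W=V$, this is Lemma 1. If $W<V$, it follows from $2^{J\beta}\le C\psi^{-\beta}=CW$.

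Since $\beta>1$, the sum $T_2$ is dominated by the levels near $j_*$. Thus
$$
T_2\le C2^{j_*(\beta-1)/2}=C\psi\sqrt{\bar n}.
$$
Finally, put $\rho=2^{-j_*}/\psi$. The definitions give $\rho^2=\bar n/W^{1+1/\beta}\ge1$, $W=\psi\bar n/\rho$ and $J-j_*\le1+\log_2\rho$. Hence
$$
T_1\le CW(1+\log\rho)^4\le C\psi\bar n. \qquad ∎
$$

### B.4 Proof for Theorem 2

Condition on $\mathcal D_n$ in the event of Proposition 1, and call its error term $\zeta_n$. By (d) and the sample-size condition, $\zeta_n\le1$. Write $k=\alpha m$ and $v_j=v(\hat A_{\lambda_j})$. Then $v_j$ is the conditional mean of $\xi_j$ given the past. We may assume $k\ge100$, so that $\alpha'\ge7\alpha/8$.

Let $\lambda\le\Lambda$. Comparing with the feasible candidates in Proposition 1 gives
$$
\ell(\hat A_\lambda)-\ell^\star\le\zeta_n+\lambda(\alpha-v(\hat A_\lambda)). \tag{9}
$$
Comparing with $\Omega$ and using (3) gives
$$
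\lambda v(\hat A_\lambda)\le2+\lambda\alpha/2\le18. \tag{10}
$$

**The fallback is not reached.** By (10), $v_j\le5\alpha/8$ whenever $\lambda_j\in[\Lambda/2,\Lambda]$. In that range,
$$
v_j(e^{1/2}-1)\le\alpha'/2 .
$$
So during each excursion into this interval, $\exp(\frac12\sum(\xi_j-\alpha'))$ is a supermartingale, where the sum starts at the beginning of the excursion.

An excursion entered from below starts at a price at most $\Lambda/2+\eta$. For the price to exceed $\Lambda$, the sum must reach $\sqrt k/2-1$. By the maximal inequality for nonnegative supermartingales, this has conditional probability at most $e^{1/2-\sqrt k/4}$.

Each such excursion begins with a miss, so there are at most $k$ of them by (4). The fallback is therefore reached with probability at most $ke^{1/2-\sqrt k/4}$. This is at most $e^{-u}$ when $k\ge Cu^2$.

**The gap.** Suppose the fallback is not reached. By (9),
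$$
\bar\Delta\le\zeta_n+\Lambda(\alpha-\alpha')+\frac1m\sum_j\lambda_j(\alpha'-\xi_j)+\frac1m\sum_j\lambda_j(\xi_j-v_j). \tag{11}
$$
The second term is at most $64/\sqrt k$.

For the third term, (2) gives $\lambda_{j+1}^2\le\lambda_j^2+2\eta\lambda_j(\xi_j-\alpha')+\eta^2(\xi_j-\alpha')^2$. Summing and using (4),
$$
\frac1m\sum_j\lambda_j(\alpha'-\xi_j)\le\frac\eta{2m}\sum_j(\xi_j+\alpha^2)\le\eta\alpha=\frac{32}{\sqrt k}.
$$

For the last term, put $\mu_j=\lambda_j\mathbf 1\{\lambda_j\le\Lambda\}$ and $\gamma=\Lambda^{-1}\sqrt{u/k}$, so that $\gamma\mu_j\le1$. Use $e^y-1-y\le y^2$ on $[0,1]$ together with (10):
$$
\mathbb E\big[e^{\gamma\mu_j(\xi_j-v_j)}\mid\text{past}\big]\le e^{\gamma^2\mu_j^2v_j}\le e^{18\gamma^2\Lambda}.
$$
By Markov's inequality, except with probability $e^{-u}$,
$$
\frac1m\sum_j\mu_j(\xi_j-v_j)\le18\gamma\Lambda+\frac u{\gamma m}=50\sqrt{u/k}.
$$
Substituting in (11) gives $\bar\Delta\le\zeta_n+146\sqrt{u/k}$.

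**Coverage given the data.** Now let $\gamma=\sqrt{u/k}\le1$. The process $\exp\sum_j\big((1-e^{-\gamma})v_j-\gamma\xi_j\big)$ is a supermartingale. By (4), except with probability $e^{-u}$,
$$
(1-e^{-\gamma})\sum_jv_j\le\gamma k+u .
$$
Since $\gamma/(1-e^{-\gamma})\le1+\gamma$, this gives $\bar v\le\alpha(1+\gamma)^2\le\alpha+3\sqrt{\alpha u/m}$.

The four exceptional events have total probability at most $4e^{-u}=\delta$.

**Expectation.** If the fallback is $\Omega$, then $\bar\Delta\le1$ by (3). Put $k_0=\alpha\min\{n,m\}$. The claim is trivial when $k_0$ is below a constant. Otherwise, integrate the tail bound over $u\le c\sqrt{k_0}$. The remaining event contributes at most $4e^{-c\sqrt{k_0}}\le C/\sqrt{k_0}$. Finally, $(\alpha n)^{-1/2}\le\psi(V,\alpha n)$. ∎

### B.5 Proof for Proposition 2

Write $\chi=\chi(V,n)$. There are $t,\zeta\ge0$ with $t+\zeta\le C(\chi+\sqrt{u/n})$ such that, with probability at least $1-e^{-u}$, all candidates satisfy
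$$
P_n(A_a)\le P(A_{a+t})+\zeta,\qquad P(A_a)\le P_n(A_{a+t})+\zeta. \tag{12}
$$
If $\chi=\sqrt{V/n}$, take $t=0$. The VC bound $\mathbb E\sup_a|(P_n-P)(A_a)|\le C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality then give (12). Otherwise, take $t=t_j\asymp n^{-2/(d+3)}$ and apply Hoeffding's inequality to the $e^{H_j}$ hulls at level $j$. Here $\sqrt{H_j/n}\le C\chi$.

Put $h=(\zeta+3/n)/\kappa\le h_0$. By (Q) and (12), the radius $R^\star(\theta)+h+t$ has empirical coverage at least $1-\alpha+3/n$. Any admissible radius at most $R^\star(\theta)-h-t$ has empirical coverage below $1-\alpha$. Hence
$$
\sup_\theta|R_n(\theta)-R^\star(\theta)|\le t+h\le C\varrho .
$$
The same argument, conditional on $\mathcal D_n$ and using the Dvoretzky–Kiefer–Wolfowitz inequality, gives $|R_m(\hat\theta)-R^\star(\hat\theta)|\le C\varrho$ except with probability $e^{-u}$.

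The derivation of (6) works for any $J\ge1$. Take $t_J\asymp\chi$. Since $\sum_{j\le J}t_j\sqrt{H_j}\le C\min\{\sqrt V,\sqrt{H_J}\}$, the right side of (6) is at most $C\varrho$, except with probability $e^{-u}$. For every $\theta$, we now have
$$
\begin{aligned}
\ell(A_{(\hat\theta,R_m(\hat\theta))})
&\le\ell(A_{(\hat\theta,R_n(\hat\theta))})+C\varrho\\
&\le\ell(A_{(\theta,R_n(\theta))})+C\varrho+\epsilon_{\rm opt}\\
&\le\ell(A_{(\theta,R^\star(\theta))})+C\varrho+\epsilon_{\rm opt}.
\end{aligned}
$$
Take the infimum over $\theta$. ∎

### B.6 Proof for Theorems 3 and 4

**A common construction.** Take a constant context, $\hat f=0$ and $\Omega=B$. Fix an integer $1\le M\le V/2$ and a unit vector $w_0$.

By a packing of the hemisphere, there is $t=cM^{-1/\beta}\le1/8$ for which the following holds. There are $2M$ unit vectors $w_{i,+},w_{i,-}$, $1\le i\le M$, with $w_{i,\pm}^\top w_0\le0$ and pairwise inner products at most $1-2t$.

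Let $0<q\le\alpha$ and $0<\gamma\le1/2$. For $\omega\in\{+,-\}^M$, the distribution $P_\omega$ has:

- mass $q(1+\gamma)/(2M)$ at each $w_{i,\omega_i}$;
- mass $q(1-\gamma)/(2M)$ at each $w_{i,-\omega_i}$;
- mass $2\alpha$ spread uniformly on the segment $[0,w_0]$;
- the remaining mass at the origin.

Put $b=\frac12+\frac{q(1-\gamma)}{4\alpha}\in[\frac12,\frac34]$. For $\theta\in\{+,-\}^M$, take $r_0(\theta)=0$ and
$$
s_\theta(e)=\max\Big\{w_0^\top e-b,\ \max_i\big(w_{i,-\theta_i}^\top e-1+t\big)\Big\}.
$$

The family consists of $2^M$ chains of nested sets. Shattering $k$ points thus requires $2^k\le2^M(k+1)$, which forces $k\le\max\{5,2M\}\le V$. Also $s_\theta(0)\le-1/2$. By Remark 1, condition (c) holds with $L=4$ for both losses used below, as they are 1-Lipschitz.

The score is $y-b$ at the point $yw_0$ for $0\le y\le1$. It equals $t$ at $w_{i,-\theta_i}$ and is at most $-t$ at $w_{i,\theta_i}$. Write $\operatorname{Ham}$ for Hamming distance. Under $P_\omega$,
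$$
v(A_{(\theta,r)})=\alpha-2\alpha r+\frac{q\gamma}{M}\operatorname{Ham}(\theta,\omega)\qquad(0\le r<t). \tag{13}
$$
In particular, $(\omega,0)$ is feasible.

Both parameter choices below satisfy $q\gamma\le\alpha t$. Then $R^\star(\theta)\in[0,t/2]$, and the miscoverage at that radius is exactly $\alpha$. The law of each score dominates $2\alpha$ times Lebesgue measure on $[-\frac12,\frac14]$. Hence (Q) holds with $\kappa=2\alpha$ and $h_0=1/8$.

If $\operatorname{Ham}(\omega,\omega')=1$, then
$$
\mathrm{KL}(P_\omega,P_{\omega'})=\frac{q\gamma}M\log\frac{1+\gamma}{1-\gamma}\le\frac{3q\gamma^2}M .
$$
Suppose $\gamma^2\le M/(6qN)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives, for every estimator $\hat\omega$,
$$
\max_\omega\mathbb E_\omega\operatorname{Ham}(\hat\omega,\omega)\ge M/4. \tag{14}
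$$

**Proof of Theorem 3.** Take $q=2\alpha t$ and $\gamma=\min\{\frac12,\sqrt{M/(6qN)}\}$. For $z\in\mathbb R_+^{2M+1}$, define
$$
g(z,y)=\frac{z_0}2+\frac1{4M}\sum_{i,\pm}z_{i,\pm}+\max\Big\{0,\ w_0^\top y-z_0,\ \max_{i,\pm}\big(w_{i,\pm}^\top y-1+t-z_{i,\pm}\big)\Big\}.
$$
Let $h_A$ be the support function of $A$. Then
$$
\ell(A)=\tfrac12\big(h_A(w_0)\big)_++\frac1{4M}\sum_{i,\pm}\big(h_A(w_{i,\pm})-1+t\big)_+ . \tag{15}
$$
To see this, note that each coordinate of $z$ plus the worst-case maximum is at least the corresponding positive part in (15). The weights sum to one, which gives the lower bound. Setting the coordinates equal to those positive parts gives equality.

Put $\lambda=1/(4\alpha)$. Since $(\omega,0)$ is feasible,
$$
\ell^\star+\lambda\alpha\le\frac b2+\frac t4+\frac14=\frac12+\frac t4(2-\gamma).
$$

Now consider $\ell(A)+\lambda v(A)$ for any nonempty $A$, and let $y_0=\min\{1,(h_A(w_0))_+\}$. The first term of (15) and the uncovered part of the segment together contribute at least $y_0/2+(1-y_0)/2=1/2$.

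An atom $w_{i,\pm}$ contributes at least $t/(4M)$ if it is in $A$. If it is not in $A$, it contributes at least $t(1+\gamma)/(4M)$ when it is the heavier atom of its pair, and at least $t(1-\gamma)/(4M)$ otherwise. Each pair therefore contributes at least $t(2-\gamma)/(4M)$.

Set $\hat\omega_i=+$ if $w_{i,+}\in A$, and $\hat\omega_i=-$ otherwise. If $\hat\omega_i\ne\omega_i$, then the heavier atom is excluded or the lighter one is included. Either costs a further $t\gamma/(4M)$. Thus
$$
\ell(A)-\ell^\star+\lambda(v(A)-\alpha)\ge\frac{t\gamma}{4M}\operatorname{Ham}(\hat\omega,\omega).
$$
Apply this to $\hat A$, take expectations, and use $\mathbb Ev(\hat A)\le\alpha$ and (14). For some $\omega$,
$$
\mathbb E\ell(\hat A)-\ell^\star\ge\frac{t\gamma}{16}\ge c\min\Big\{M^{-1/\beta},\ \sqrt{M^{1-1/\beta}/(\alpha N)}\Big\}.
$$
For $d\le3$, take $M=1$. For $d\ge4$, take $M=\lfloor\min\{V/2,(\alpha N)^{(d-1)/(d+1)}\}\rfloor$. The second entry of the minimum is then the smaller one, and it is at least $c\psi(V,\alpha N)$. ∎

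**Proof of Theorem 4.** Take $q=\alpha$ and $\gamma=\min\{t,\sqrt{M/(6\alpha N)}\}$. Let $\mathcal Z=\{+,-\}^M$ and $g(z,y)=(s_z(y))_+$. The loss is nonnegative and $\ell(A_{(\omega,0)})=0$, so $\ell^\star=0$.

For a nonempty set $A$, let $\hat\omega$ be an optimal robust decision, and put $r=\ell(A)$. Then $A\cap\Omega\subseteq A_{(\hat\omega,r)}$. If $r<t$, equation (13) gives
$$
r+\frac{(v(A)-\alpha)_+}{2\alpha}\ge\frac{\gamma}{2M}\operatorname{Ham}(\hat\omega,\omega).
$$
If $r\ge t$, the same inequality holds because $t\ge\gamma$. By (14), the expectation in the theorem is at least $\gamma/8$ for some $\omega$. The choice $M=\lfloor\min\{V/2,(\alpha N)^{(d-1)/(d+3)}\}\rfloor$ gives $\gamma\ge c\chi(V,\alpha N)$. ∎
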